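# Lower Bounds for Constrained Optimization with Unlimited Randomized Feasibility Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized feasibility methods replace the projection on a constraint set by a run of Polyak steps on sampled constraints. We ask how many runs are needed when each run is fully observed and may have any finite length, and the outer method is arbitrary. Error is measured by the objective gap plus the distance to the feasible set. We prove that the worst-case error after $T$ runs is $\Omega(1/\sqrt T)$ for a linear objective and $\Omega(1/T)$ for a quadratic objective with identity Hessian. Both bounds are attained by known methods. They hold for all relaxation parameters in $(0,2)$ that are chosen before each sample is drawn. The hard constraints are polyhedral, and their number, dimension and condition number are polynomial in $T$. The same bounds hold for arbitrary Fejér monotone updates based on the observed cuts, with a single constraint whose condition number is exponential in $T$. For a fixed relaxation parameter, they hold for one well-conditioned constraint and, up to logarithmic factors, for affine constraints.

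## 1. Introduction

The subject of this paper is the convex problem

$$\min f(x)\quad\text{subject to } x\in X\cap Y,\qquad X:=\bigcap_{j=1}^m\{x\in\mathbb R^n\mid g_j(x)\le 0\},\tag{P}$$

in which only the set $Y$ admits a cheap projection.

Chakraborty and Nedić (2026) solve (P) by alternating a gradient step with a run of $N_k$ randomized feasibility updates. A long run returns an almost feasible point, so one may hope to recover the rates of the projected gradient method. Their results leave two gaps in this direction.

For convex $f$, their Theorem 5.3 gives the rate $O(1/\sqrt T)$ after $T$ outer iterations. They note that infeasibility breaks the usual proof of the $O(1/T)$ rate for smooth $f$.

For smooth and strongly convex $f$, their Theorem 4.4 gives geometric decay down to a tolerance $\epsilon$. Its contraction factor is $1-\bar\alpha\mu$, where $\mu$ is the modulus of strong convexity and $\bar\alpha=O(\epsilon)$. The iteration count given by its proof is therefore of order $\epsilon^{-1}\ln(1/\epsilon)$.

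We show that neither gap can be closed, whatever step sizes, sample sizes, momentum or memory are used.

**Related Works:** Randomized feasibility updates are due to Polyak (2001) and were combined with subgradient steps by Nedić (2011). Nedić and Necoara (2019) obtained the rate $O(1/T)$ under strong convexity. The lower bounds of Nemirovski and Yudin (1983) charge for every subgradient evaluation, so they give no bound on $T$ when $\sum_kN_k$ is unrestricted. Pang (2015) proved a lower bound in a model that generalizes Haugazeau's projection method.

Lower bounds on rounds are known when a round consists of many nonadaptive queries (Nemirovski, 1994; Bubeck et al., 2019) or of local computation on part of the objective (Arjevani and Shamir, 2015). They are also known for proximal, ball and weak proximal oracles (Woodworth and Srebro, 2016; Carmon et al., 2020; Garber, 2026). A round in our setting contains arbitrarily many sequential queries, which can reach every constraint.

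We borrow two devices from this literature. One is Nemirovski's maximum of shifted linear functions. The other is the random rotation that hides directions from a randomized method, as in Woodworth and Srebro (2016). The new ingredient is a way to stop an unlimited run from exposing more than a few hidden directions.

**Contributions:** The table lists our lower bounds for a linear objective. For the quadratic objective, each bound is squared. Here $\beta$ is the relaxation parameter and $\kappa$ is the condition number of the constraints. Each hard instance depends on $T$, and its dimension is polynomial in $T$ (in $T/\beta$ for the last two rows).

| Theorem | Updates within a run | Constraints | $\kappa$ | Order of the error |
|---|---|---|---|---|
| 4.1 | Polyak, any $\beta$ chosen before each sample | $2T+3$ polyhedral | $O(T^7)$ | $1/\sqrt T$ |
| 5.1 | conic, including Fejér monotone | one polyhedral | any $\kappa\ge4$ | $\min\{1/\sqrt T,\sqrt{\ln\kappa}/T\}$ |
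| 6.1 | Polyak, fixed $\beta$ | one polyhedral | $\le5/4$ | $\sqrt{\beta/T}$ |
| 6.2 | Polyak, fixed $\beta$ | $m$ affine | $O(m)$ | $\sqrt{\beta/T}/\ln(4T/\beta)$ |

We also show that the third row is sharp for epigraph constraints when $\beta\ge1/T$. On such constraints, a small $\beta$ does give the rate $O(1/T)$. The first two rows therefore need more than the epigraph of a classical hard function.

**Flow of the paper:** Section 2 states the assumptions, and Section 3 defines the model. Section 4 contains the main theorem. Section 5 treats general feasibility procedures, and Section 6 treats a fixed relaxation parameter. Section 7 concludes. The proofs are in the appendices.

**Notation:** Norms are Euclidean, $\Pi_Y$ is the projection on $Y$, and $a^+=\max\{a,0\}$. A function is polyhedral if it is the maximum of finitely many affine functions, called its pieces.

## 2. Assumptions and Error Measure

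We work under the error bound of Chakraborty and Nedić (2026), with uniform sampling.

**Assumption 2.1.** The functions $f,g_1,\dots,g_m$ are convex on $\mathbb R^n$. The set $Y$ is compact and convex with diameter $D$, and $X\cap Y\ne\emptyset$. On $Y$, the subgradients of $f$ and of the $g_j$ are bounded by $M_f$ and $M_g$, respectively. For some $c>0$,

$$\operatorname{dist}^2(x,X\cap Y)\le\frac cm\sum_{j=1}^m (g_j^+(x))^2\qquad\text{for all }x\in Y.$$

We call $\kappa:=cM_g^2$ the condition number of the constraints. The error of a point is

$$\operatorname{err}(x):=|f(x)-f^*|+\operatorname{dist}(x,X\cap Y),$$

where $f^*$ is the optimal value. The second term is needed because a badly infeasible point can have the value $f^*$. The proofs of the upper bounds cited above control both terms.

In the lower bounds, $Y$ is the unit ball or a half of it. One coordinate of $x$ is denoted by $t$, with unit vector $e_t$. We use only the two objectives

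$$f_{\rm lin}(x)=t,\qquad f_{\rm quad}(x)=\tfrac12\|x+e_t\|^2.$$

Thus $D\le2$ and $M_f\le2$. A single exact projection on $X\cap Y$ would minimize $f_{\rm quad}$.

## 3. Randomized Feasibility Update as an Oracle

**Algorithm 1 (Randomized Feasibility).** Given $z^0=v\in Y$ and $N\ge1$, repeat the following for $i=1,\dots,N$.

1. Choose $\beta_i\in(0,2)$.
2. Draw $\omega_i$ uniformly from $\{1,\dots,m\}$, independently of the past, and evaluate $g^+_{\omega_i}(z^{i-1})$.
3. If this value is zero, set $z^i=z^{i-1}$. Otherwise obtain $d^i\in\partial g_{\omega_i}(z^{i-1})$ and set
$$z^i=\Pi_Y\Big[z^{i-1}-\beta_i\frac{g_{\omega_i}(z^{i-1})}{\|d^i\|^2}\,d^i\Big].$$

Chakraborty and Nedić use a constant $\beta_i=\beta$. In our examples, $d^i$ is the gradient of the first maximal piece in a fixed list.

**Definition 3.1.** A *$T$-round method* is a possibly randomized procedure that knows $f,Y,m,c,M_g$ and learns about the constraints only by running Algorithm 1. In round $k=1,\dots,T$, it chooses any $v_k\in Y$ and any finite $N_k$. It observes every index, value, subgradient and iterate of the run, and it may choose each $\beta_i$ from the preceding observations. After round $T$, it outputs any $\hat x\in Y$.

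The definition covers Algorithms 2–4 of Chakraborty and Nedić. It also covers accelerated and bundle methods that access the constraints through Algorithm 1. We record the known upper bounds in our notation.

**Lemma 3.2.** *Let Assumption 2.1 hold, let $T\ge2$ and $\beta\in(0,2)$, and set $q=\beta(2-\beta)/\kappa$. There is a $T$-round method with $\beta_i\equiv\beta$ and $N_k=\lceil(2/q)\ln T\rceil$ such that*

$$\mathbb E[\operatorname{err}(\hat x)]\le \frac{DM_f}{\sqrt T}+\frac{(1+M_f)D}{T}.$$

*If $f$ is $\mu$-strongly convex, the first term can be replaced by $2M_f^2/(\mu(T+1))$.*

All of our lower bounds take the following form.

**Definition 3.3.** A family of constraint systems with common $Y,m,c,M_g$ is *$\sigma$-hard* for a class of methods if the following holds. For each method in the class and each of the two objectives, the family contains a system on which, with probability at least $1/2$,

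$$\operatorname{err}(\hat x)\ge\sigma/7\quad\text{if }f=f_{\rm lin},\qquad \operatorname{err}(\hat x)\ge\sigma^2/7\quad\text{if }f=f_{\rm quad}.$$

From now on $T\ge2$, and all constraint systems satisfy Assumption 2.1.

## 4. Arbitrary Sample Sizes and Relaxation Parameters

**Theorem 4.1.** *There is a family of systems of $2T+3$ polyhedral constraints on a half ball, with $n=O(T^4\ln T)$ and $\kappa=O(T^7)$, that is $\sigma$-hard for all $T$-round methods, where*

$$\sigma^2=\frac1{64(T+1)}.$$

Together with Lemma 3.2, this identifies the optimal rates among bounds that do not depend on $n$ and $\kappa$. They are $\Theta(1/\sqrt T)$ for convex objectives and $\Theta(1/T)$ for strongly convex ones. Smoothness of the objective improves neither. In particular, the factor $1/\epsilon$ discussed in the introduction cannot be removed.

The proof, in Appendix B.2, hides the feasible set in a list of pairs of halfspaces. A step on the first halfspace of a pair raises the violation of the second relative to all later ones. If the halfspaces are handled in order, the current pair therefore masks the rest of the list, and a run exposes only one new pair.

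Uniform sampling does not respect this order, so we build the order into the constraints. A constraint sampled out of turn returns a subgradient that is almost normal to $Y$, and the resulting step is very short. A potential function shows that these short steps have a negligible total, however long the run is.

## 5. Arbitrary Fejér Monotone Updates

One may also try to replace Algorithm 1 by a better feasibility procedure. We consider a single constraint $g$.

A *conic $T$-round method* is defined as in Definition 3.1, with a more permissive rule inside each run. At every visited point, the method receives the value of $g^+$ and, if it is positive, a subgradient of $g$. The displacement $z^{i-1}-z^i$ may be any nonnegative combination of the subgradients received so far, including those from earlier rounds.

This rule allows step sizes chosen after seeing the subgradient, and projections on intersections of stored cuts. More generally, let $Q$ be the polyhedron defined by the observed linearizations of $g$. Suppose that a step from $z$ to $z'$ is Fejér monotone for $Q$, meaning that $\|z'-p\|\le\|z-p\|$ for all $p\in Q$. Then $\langle z-z',p\rangle$ is bounded above on $Q$, so the step is conic by Farkas' lemma.

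**Theorem 5.1.** *For every $\kappa\ge4$, there is a family of single polyhedral constraints on the unit ball, with condition number at most $\kappa$ and $n=O(T^6\ln T)$, that is $\sigma$-hard for all conic $T$-round methods, where*

$$\sigma^2=\frac1{64(T+1)}\min\Big\{1,\frac{\ln(\kappa/2)}{4(T+1)}\Big\}.$$

The proof is in Appendix B.3. For $\kappa=2e^{4(T+1)}$, the rates of Lemma 3.2 are again optimal. Already for $\kappa=4$, the error for $f_{\rm quad}$ is $\Omega(1/T^2)$, which excludes a dimension-free linear rate.

## 6. Fixed Relaxation Parameter

For a constant $\beta$, simpler constraints are already hard.

### 6.1. One Well-Conditioned Constraint

Let $Y$ be the unit ball, and write $x=(y,t)$. Let $\mathcal E$ be the class of constraints $g(y,t)=h(y)-t$ in which $h$ is convex and 1-Lipschitz, satisfies $-1/4\le h(0)\le0$, and has a minimizer of norm at most $1/4$.

**Theorem 6.1.** *Fix $\beta\in(0,2)$, and consider $T$-round methods with $\beta_i\equiv\beta$.*

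*(a) Some family of polyhedral constraints in $\mathcal E$, with $\kappa\le5/4$ and $n$ polynomial in $T/\beta$, is $\sigma$-hard with $\sigma^2=\beta/(128(T+1))$.*

*(b) For $f_{\rm lin}$, one such method has error $O(\sqrt{\beta/T}+1/T)$ on every constraint in $\mathcal E$.*

Thus, on $\mathcal E$ and for $\beta\ge1/T$, a run of any length is worth about $1/\beta$ subgradient steps. The proof is in Appendix B.4.

### 6.2. Affine Constraints

**Theorem 6.2.** *Fix $\beta\in(0,2)$. For some $m=O((T/\beta)\ln^2(4T/\beta))$, there is a family of systems of $m$ affine constraints on the unit ball, with $\kappa\le 5m/4$ and $n$ polynomial in $T/\beta$, that is $\sigma$-hard for $T$-round methods with $\beta_i\equiv\beta$, where $\sigma^2=1/(4m)$.*

For $\beta=1$, every update in this theorem is an exact projection on the sampled halfspace. The result uses the fact that Algorithm 1 reports only the value $g_j^+=0$ for a satisfied constraint. The proof is in Appendix B.5.

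## 7. Conclusion

In the worst case, unlimited randomized feasibility updates do not recover the rates of the projected gradient method. The rates $1/\sqrt T$ and $1/T$ are optimal over all outer methods, even for the simplest smooth objectives.

These are high-dimensional worst-case results, and they do not describe the asymptotic rate on one fixed problem. We also leave open the exact rate for general constraints when $\kappa$ is bounded and $\beta$ may tend to zero. For one constraint and a linear objective, our results place it between $1/T$ and $1/\sqrt T$.

## A. Some Auxiliary Results

### A.1. The Hidden Polyhedron

Each construction specifies integers $K,B$ and vectors $u_1,\dots,u_B\in\mathbb R^B$ of norm at most 1. These satisfy $\langle u_i,\bar u\rangle=s>0$ for all $i$ and some unit vector $\bar u$. We set

$$\sigma=\frac s{\sqrt K},\qquad \delta=\frac{\sigma^2}{16K},\qquad \xi=\frac\delta4,\qquad n_0=KB+\big\lceil 2B\xi^{-2}\ln(8(T+1)KB)\big\rceil .$$

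In every application, $\sigma\le1/4$.

Let $U=[U_1,\dots,U_K]$ be a uniformly random $n_0\times KB$ matrix with orthonormal columns, where each $U_k$ has $B$ columns. For $(y,t)\in\mathbb R^{n_0}\times\mathbb R$, *block* $k$ consists of the $B$ *cuts*

$$\ell_{k,i}(y,t)=\langle u_i,U_k^\top y\rangle-t-k\delta,\qquad\text{with normals } a_{k,i}=(U_ku_i,-1).$$

Let $H$ be the maximum of all cuts, and let $P=\{H\le0\}$. The set $P$ contains the points

$$p_r=\Big(-\frac r{\sqrt K}\sum_{k=1}^K U_k\bar u,\;-r\sigma\Big),\qquad 0\le r\le 1/4,$$

all of which lie in the unit ball $\mathbb B$.

Since $0\in P$, projection on $P$ maps $\mathbb B$ into itself. Also, $x+H^+(x)e_t\in P$. Hence

$$\operatorname{dist}(x,P\cap\mathbb B)\le H^+(x)\qquad\text{for all }x\in\mathbb B.\tag{1}$$

The origin is feasible in all our examples, and a Polyak step with $\beta_i\in(0,2)$ does not increase the distance to a feasible point. Such a step therefore never leaves the unit ball.

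To *put weight* $\lambda\ge0$ on a cut means to subtract $\lambda$ times its normal from $(y,t)$. This raises $t$ by $\lambda$ and leaves $U_j^\top y$ unchanged for every other block $j$.

Suppose that a run starts at a point with $\|U_j^\top y\|\le\xi$ for all $j\ge k$, and that it puts weight only on blocks $1,\dots,k$. Let $\Lambda_i$ be the weight put on $\ell_{k,i}$ so far in the run, and let $\Delta=-t-k\delta$ at the current point. Then

$$\Big|\ell_{k,i}-\Delta+\sum_{i'}\Lambda_{i'}\langle u_i,u_{i'}\rangle\Big|\le\xi,\qquad \ell_{j,i}\le\Delta-3\xi\quad\text{for all }j>k\text{ and all }i.\tag{2}$$

### A.2. Reduction to a Simulated Interaction

A *simulator* answers a method in place of the real instance, using the same sampled indices and the same internal randomness of the method. It may *open* blocks as it proceeds. Its answers and its decisions to open blocks may depend on $U$ only through the blocks already opened. We extend the method arbitrarily to histories that no real instance produces.

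Let $\mathcal G$ be the event that, in the simulated interaction, every starting point and the output satisfy $\|U_j^\top y\|\le\xi$ for all blocks $j$ that are closed when the point is chosen.

**Lemma A.1.** *Suppose that $H\le0$ on $X\cap Y$, and that $X\cap Y$ contains all the points $p_r$, with any extra coordinate set to zero. Suppose also that, outside an event of probability at most $1/4$, the event $\mathcal G$ implies that the real and simulated interactions coincide and that some block remains closed. Then the family indexed by $U$ is $\sigma$-hard.*

*Proof.* Condition on the simulated history and on the opened blocks. Each column of a closed block is then uniform on the unit sphere of a subspace of dimension at least $n_0-KB$. Fix $y$ with $\|y\|\le1$. By the spherical cap bound (Ball, 1997, Lemma 2.2), the inner product of the column with $y$ exceeds $\xi/\sqrt B$ in absolute value with probability at most

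$$2\exp\big(-(n_0-KB)\xi^2/(2B)\big).$$

A union bound over $T+1$ points and $KB$ columns gives $\mathbb P[\mathcal G]\ge3/4$.

Thus, with probability at least $1/2$, the real output has $\|U_j^\top\hat y\|\le\xi$ for some $j$. The cut $\ell_{j,1}$ is $\sqrt2$-Lipschitz and nonpositive on $X\cap Y$, so

$$\sqrt2\operatorname{dist}(\hat x,X\cap Y)\ge\ell_{j,1}(\hat x)\ge-\hat t-2K\delta=-\hat t-\sigma^2/8.$$

Comparison with $p_{1/4}$ gives $f_{\rm lin}(\hat x)-f^*\ge\hat t+\sigma/4$. Since $f_{\rm quad}(x)=\frac12\|x\|^2+t+\frac12$, comparison with $p_\sigma$ gives $f_{\rm quad}(\hat x)-f^*\ge\hat t+\frac{15}{32}\sigma^2$.

Adding the inequalities shows that $\sqrt2\operatorname{err}(\hat x)$ is at least $\frac7{32}\sigma$ in the first case and $\frac{11}{32}\sigma^2$ in the second. These imply the bounds in Definition 3.3. By averaging over $U$, they hold with probability at least $1/2$ for some fixed $U$. ∎

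Except in Appendix B.5, we take $K=T+1$ and use the *standard simulator*. It opens block $k$ after $v_k$ has been chosen, and it answers round $k$ with all pieces involving later blocks deleted. Block $K$ is never opened, so we only have to show that the two interactions coincide.

### A.3. A Pair of Cuts Masks the Later Blocks

For $\theta\in(0,1]$, the *pair construction* uses

$$B=2,\qquad s=\sqrt\theta/8,\qquad u_1=s(1,2),\qquad u_2=s(1,-2),\qquad \bar u=(1,0).$$

Thus $\|u_i\|^2=5s^2$, $\langle u_1,u_2\rangle=-3s^2$ and $\sigma^2=\theta/(64K)$. We also number the cuts consecutively, so that $\ell_{2k-1}=\ell_{k,1}$ and $\ell_{2k}=\ell_{k,2}$.

**Lemma A.2.** *For the pair construction, the following hold in the setting of relation (2).*

*(a) If $\Lambda_2\le\Lambda_1/2+10\xi/\theta$, then $\ell_{k,2}$ is strictly larger than every cut of every later block.*

*(b) If $\ell_{k,2}\ge(1+\theta)\ell_{k,1}$, then $\max\{\Delta,\ell_{k,2}\}\le\Lambda_1/4+4\xi/\theta$.*

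*Proof.* *Part (a):* By (2),

$$\ell_{k,2}\ge\Delta+s^2(3\Lambda_1-5\Lambda_2)-\xi\ge\Delta-\tfrac{50}{64}\xi-\xi>\Delta-3\xi.$$

*Part (b):* By (2) and the hypothesis,

$$\Delta+3s^2\Lambda_1+\xi\ \ge\ \ell_{k,2}\ \ge\ (1+\theta)(\Delta-5s^2\Lambda_1-\xi).$$

Hence $\theta\Delta\le13s^2\Lambda_1+3\xi$, that is, $\Delta\le\frac{13}{64}\Lambda_1+3\xi/\theta$. Substituting this in the left inequality gives the bound on $\ell_{k,2}$. ∎

## B. Missing Proofs of Sections 3–6

### B.1. Proof of Lemma 3.2

This is the standard argument. Let $x_k$ be the last point of round $k$, and take $v_{k+1}=\Pi_Y[x_k-\alpha_ks_k]$ with $s_k\in\partial f(x_k)$. Feasibility updates do not increase the distance to a solution $x^*$. Hence, with $x_{T+1}:=v_{T+1}$ and with $\mu=0$ in the convex case,

$$\|x_{k+1}-x^*\|^2\le(1-\mu\alpha_k)\|x_k-x^*\|^2-2\alpha_k(f(x_k)-f^*)+\alpha_k^2M_f^2.$$

For $\alpha_k=D/(M_f\sqrt T)$, the uniform average satisfies $f(\hat x)-f^*\le DM_f/\sqrt T$. For $\alpha_k=2/(\mu(k+1))$, the average with weights proportional to $k$ satisfies $f(\hat x)-f^*\le2M_f^2/(\mu(T+1))$, as in Lacoste-Julien et al. (2012).

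Lemma 3.1(b) of Chakraborty and Nedić (2026) gives

$$\mathbb E[\operatorname{dist}(x_k,X\cap Y)]\le D(1-q)^{N_k/2}\le D/T.$$

By convexity, the same bound holds for $\hat x$. The claim follows because $f(\hat x)-f^*\ge-M_f\operatorname{dist}(\hat x,X\cap Y)$. ∎

### B.2. Proof of Theorem 4.1

*The instance.* Use the pair construction with $\theta=1$ and $K=T+1$, so that $\xi=1/(4096K^2)$. Set

$$J=2K,\qquad m=J+1,\qquad A=24K/\xi.$$

Note that $A\ge8m^3$. Add a coordinate $w$, and let $Y=\{x=(y,t,w)\mid\|x\|\le1,\ w\ge0\}$. Define

$$g_1=\ell_1,\qquad g_j=\max\Big\{\ell_j,\ \max_{i<j}2(\ell_i+Aw)\Big\}\quad(2\le j\le J),\qquad g_m=2(H+Aw).$$

Then $X\cap Y=\{x\in Y\mid H+Aw\le0\}$.

To check the error bound, let $x\in Y$ be infeasible. If $H(x)\le0$, lowering $w$ by $(H+Aw)/A$ makes $x$ feasible. If $H(x)>0$, setting $w=0$ and applying (1) gives a feasible point within distance $w+H$. In both cases $\operatorname{dist}(x,X\cap Y)\le g_m(x)$. We can therefore take $c=m$ and $M_g^2=4(2+A^2)$, so $\kappa=O(T^7)$.

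*Two kinds of steps.* Call a step *fast* if it uses a piece $\ell_j$, and *slow* if it uses a piece $2(\ell_i+Aw)$. Steps stay in the unit ball, so $\Pi_Y$ only replaces $w$ by $w^+$.

A fast step with relaxation $\beta$ puts weight $\beta\ell_j/\|a_j\|^2$ on $\ell_j$. A slow step puts weight

$$\lambda=\frac{\beta(\ell_i+Aw)}{\|a_i\|^2+A^2}$$

on $\ell_i$ and replaces $w$ by $(w-A\lambda)^+$. Any two normals have inner product at least $1-3s^2>0$, so no step increases any cut.

*The slow steps have small total weight.* Fix $U$, and consider any real run.

The slow steps that end with $w>0$ have total weight at most $1/A$. At most one further slow step starts with $w>0$, and its weight is at most $2(\sqrt2+A)/A^2\le4/A$. Every remaining slow step starts with $w=0$ and has weight at most $\beta H^+/A^2$.

To sum these last weights, we use the potential

$$\Phi=\sum_{j=1}^J(\ell_j^+/2)^{1/J}.$$

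It lies in $[0,J]$ and never increases.

At a point with $w=0$ and $H>0$, let $j$ be the first maximizer of $2^{-j}\ell_j$. Then $\ell_j\ge2^{-J}H$, and $\ell_j>2\ell_i$ for all $i<j$. If constraint $j$ is sampled, the step is therefore fast, and it multiplies $\ell_j$ by $1-\beta$. Since $H\le2$, this step decreases $\Phi$ by at least

$$\Big(1-\big((1-\beta)^+\big)^{1/J}\Big)(\ell_j/2)^{1/J}\ \ge\ \frac\beta{2J}\cdot\frac12(H/2)^{1/J}\ \ge\ \frac{\beta H}{8J}.$$

The relaxation is chosen before the sample, so this happens with conditional probability $1/m$. Summing over the steps that start with $w=0$, we obtain

$$\mathbb E\Big[\sum_i\beta_iH^+(z^{i-1})\Big]\le8mJ^2\le8m^3.$$

The expected slow weight of the run is thus at most $5/A+8m^3/A^2\le6/A$. By Markov's inequality, the slow weight exceeds $\xi$ with probability at most $1/(4K)$. Hence, outside an event of probability at most $1/4$, it is at most $\xi$ in each of the $T$ real runs.

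*The interactions coincide.* Assume this bound and $\mathcal G$, and suppose that the interactions agree up to some point of round $k$. Then (2) applies at that point.

If no fast step has yet used $\ell_{k,2}$, then $\Lambda_2\le\xi$.

Otherwise, let $\ell'$ and $\ell''$ be the values of $\ell_{k,2}$ just before the first and the latest such step. Each of these steps lowers $\ell_{k,2}$ by at least its weight, and the latest has weight at most $2\ell''$. Their total weight is therefore at most $(\ell'-\ell'')+2\ell''\le2\ell'$.

Just before the first such step, $\ell_{k,2}$ was the maximal piece of $g_{2k}$, so $\ell_{k,2}\ge2\ell_{k,1}$. Since $\Lambda_1$ never decreases, Lemma A.2(b) gives $\ell'\le\Lambda_1/4+4\xi$. Adding the slow weight, we obtain $\Lambda_2\le\Lambda_1/2+9\xi$.

In either case, Lemma A.2(a) gives $\ell_j<\ell_{k,2}$ for all $j>2k$. For these $j$, a piece $2(\ell_j+Aw)$ is not maximal in any constraint. A positive piece $\ell_j$ is not maximal either, because it is smaller than $2(\ell_{k,2}+Aw)$. Deleting these pieces thus changes no value $g_j^+$ and no returned subgradient at the current point.

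By induction the interactions coincide, and Lemma A.1 completes the proof. ∎

### B.3. Proof of Theorem 5.1

Use the pair construction with $K=T+1$ and $\theta=\min\{1,\ln(\kappa/2)/(4K)\}$. Let $Y=\mathbb B$ and

$$g=\max_{1\le j\le2K}(1+\theta)^{-j}\ell_j.$$

By (1), we can take $c=(1+\theta)^{4K}\le\kappa/2$ and $M_g^2=2$.

Assume $\mathcal G$, and consider simulated round $k$. Subgradients from earlier rounds are positive multiples of normals from blocks $1,\dots,k-1$. The run therefore puts weight only on blocks $1,\dots,k$, and (2) applies.

Up to and including the first point at which the piece $\ell_{k,2}$ is returned, we have $\Lambda_2=0$, so Lemma A.2(a) applies. At that point $\ell_{k,2}\ge(1+\theta)\ell_{k,1}$, and Lemma A.2(b) gives $\Delta\le\Lambda_1/4+4\xi/\theta$. Every later unit of weight lowers $\Delta$ by one unit. Hence, for the rest of the round,

$$\Delta+\Lambda_2\le\Lambda_1/4+4\xi/\theta.$$

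If $\Delta\ge0$, then Lemma A.2(a) applies again. If $\Delta<0$, then all cuts of later blocks are negative by (2).

At every visited point, each later cut is thus negative or smaller than $\ell_{k,2}$. It also has a smaller coefficient in $g$. It therefore affects neither $g^+$ nor the returned subgradient. The interactions coincide, and Lemma A.1 applies. ∎

### B.4. Proof of Theorem 6.1

*Part (a):* Let $K=T+1$, $b=\lceil2/\beta\rceil$ and $B=2b\le8/\beta$. With $e_i$ the standard basis of $\mathbb R^B$ and $\mathbf 1$ the all-ones vector, take

$$u_i=\frac12\Big(e_i-\frac{\mathbf 1}{2B}\Big),\qquad \bar u=\frac{\mathbf 1}{\sqrt B}.$$

Then $s=1/(4\sqrt B)$, so $\sigma^2\ge\beta/(128K)$. Moreover,

$$\langle u_i,u_{i'}\rangle=\frac14\Big(\langle e_i,e_{i'}\rangle-\frac3{8b}\Big).$$

Let $Y=\mathbb B$ and $g=\max\{H,-t-\sigma/4\}$. This constraint belongs to $\mathcal E$, and the $y$-part of $p_{1/4}$ minimizes the corresponding $h$. The argument for (1) gives $c=1$, and $M_g^2=5/4$.

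The normals of the pieces of $g$ have squared norms at most $5/4$ and inner products at least $3/4$. A step at an infeasible point therefore lowers every piece by at least $\frac35\beta g$. It thus multiplies $g^+$ by at most $\rho=1-\beta/2$.

Assume $\mathcal G$, and consider any point of simulated round $k$. Let $\lambda_1,\lambda_2,\dots$ be the weights of the steps taken so far on block $k$, and let $\Lambda$ be their sum. The normals of this block have equal length, so $\lambda_{r+1}\le\rho\lambda_r$. Consequently,

$$\sum_{r>b}\lambda_r\le\rho^b\Lambda\le\Lambda/e\le\tfrac38\Lambda.$$

At least $b$ of the $2b$ cuts are unused in the first $b$ of these steps. One of them therefore has $\Lambda_i\le3\Lambda/(8b)$. By (2),

$$\ell_{k,i}\ge\Delta-\xi+\frac14\Big(\frac{3\Lambda}{8b}-\Lambda_i\Big)\ge\Delta-\xi.$$

This cut exceeds all cuts of later blocks. The interactions coincide, and Lemma A.1 applies.

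*Part (b):* For a constraint in $\mathcal E$, we have $f^*=\min h\ge-1/2$. Put $R=\lfloor T/2\rfloor$ and $\tau=\frac1{12}\min\{1,(\beta R)^{-1/2}\}$. Start with $y=0$, and repeat the following cycle $R$ times.

1. Learn $h(y)$ from a one-step run started at the infeasible point $(y,-3/4)$.
2. Run $\lceil1/\beta\rceil$ steps from $(y,h(y)-\tau)$.
3. Replace $y$ by the projection of the final $y$-part on the ball of radius $1/4$.

A step in the second run subtracts $\lambda p$ from $y$ and adds $\lambda$ to $t$, where $p\in\partial h(y)$ and $\lambda=\beta g^+/(1+\|p\|^2)$. It lowers $g$ by an amount between $0$ and $2\lambda$. Hence $\lambda\le\beta\tau$, and the weights of the run sum to at most $3\tau\le1/4$.

These weights also sum to at least $\tau/4$. Otherwise $g\ge\tau/2$ throughout the run, so every weight is at least $\beta\tau/4$, which is a contradiction.

Let $\hat y$ have the smallest value $h=g+t$ among the points where these steps had $\lambda>0$. Summing the subgradient inequality over all cycles gives

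$$h(\hat y)-f^*\le\frac{1/16+\sum\lambda^2}{2\sum\lambda}\le\frac1{8R\tau}+\frac{\beta\tau}2=O\Big(\sqrt{\beta/T}+1/T\Big).$$

Since $\|\hat y\|\le1/2$ and $|h(\hat y)|\le1/2$, the output $(\hat y,h(\hat y))$ is feasible. ∎

### B.5. Proof of Theorem 6.2

Take $B=1$, $u_1=s=1/2$ and $K=m\ge4$. Let $Y=\mathbb B$ and $g_j=\ell_{j,1}$. By (1), we can take $c=m$ and $M_g^2=5/4$. Put

$$\Delta_j=-t-j\delta,\qquad L=\ln(e/\delta)=\ln(64em^2).$$

When a closed block $j$ is sampled, the simulator opens it if $\Delta_j>-\xi$ and otherwise reports $g_j^+=0$. It answers truthfully for open blocks. On $\mathcal G$, we have $|g_j-\Delta_j|\le\xi$ for as long as $j$ is closed, so the interactions coincide. It remains to count the openings.

Fix $U$, and consider a simulated round whose starting point satisfies the condition in $\mathcal G$. Let $S$ be the current set of closed blocks with $\Delta_j\ge\delta$, and define

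$$\Phi=\sum_{j\in S}\ln(e\Delta_j/\delta),\qquad |S|\le\Phi\le|S|L.$$

Since $t$ never decreases during the round, the set $S$ only shrinks and $\Phi$ never increases.

Suppose that a step opens a block $j\in S$. Then $g_j\ge\frac34\Delta_j$, so $t$ rises by $\frac45\beta g_j\ge\frac\beta2\Delta_j$. Every $i\in S$ with $i\ge j$ has $\Delta_i\le\Delta_j$. Its term in $\Phi$ therefore drops by at least $\beta/2$, whether or not $i$ remains in $S$.

Given that the step opens a member of $S$, the index $j$ is uniform on $S$. The conditional expected drop of $\Phi$ is then at least $\beta|S|/4$. By concavity, that of $\ln(1+\Phi)$ is at least $\beta/(8L)$. The expected number of openings from $S$ is thus at most $8L\ln(1+mL)/\beta$.

Any other opening has $-\xi<\Delta_j<\delta$, and at most two indices satisfy this at any time. While $S\ne\emptyset$, such an opening is at most twice as likely as an opening from $S$. Once $S=\emptyset$, at most two more openings can occur. The expected number of openings in the round is therefore at most

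$$E:=2+24L\ln(1+mL)/\beta.$$

For a large absolute constant $C$, the choice $m=\lceil C(T/\beta)\ln^2(4T/\beta)\rceil$ satisfies $m\ge4TE$. Apply Markov's inequality to the number of openings in the rounds whose starting points satisfy the condition in $\mathcal G$. It shows that the probability that $\mathcal G$ holds and all $m$ blocks are opened is at most $1/4$. Lemma A.1 now applies with $\sigma^2=1/(4m)$. ∎
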